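# The Price of Other Players' Constraints in Contextual Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study repeated contextual games in which each player has private, context-dependent constraints and contexts need never repeat. In existing guarantees, a player violates her constraints because she does not know them. We ask what it costs that the *other* players do not know them, and we determine this cost for every kernel. Suppose that rewards are public and each player knows her own constraints. Up to logarithmic terms, the least regret compatible with cumulative violation $V$ over $T$ rounds is then $\min\{T,\gamma((T/V)^2)\}$, where $\gamma(S)$ is the maximum information gain of $S$ observations. For the squared exponential kernel, zero violation forces linear regret, while a total violation of $T^{-10}$ permits polylogarithmic regret. The upper bound comes from uncoupled dynamics that also learn unknown rewards and constraints from noisy feedback. In self-play they approach constrained contextual equilibria on any context space, against all feasible policies and without a Lipschitz assumption.

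## 1 Introduction

Buildings on a common power grid compete for cheap electricity, and each must keep its occupants comfortable. Which controller settings are acceptable depends on the weather, and no building knows the comfort requirements of its neighbours. Maddux and Kamgarpour (2024) model such situations as *contextual games with unknown constraints*. Their algorithm c.z.AdaNormalGP has no regret and no violation. They also show that such play approaches a constrained contextual coarse correlated equilibrium (c.z.CCE).

With finitely many contexts, a player can ignore her neighbours' constraints, because she meets each context often enough to adapt to what happens there. For contexts in $[0,1]^d$, Maddux and Kamgarpour obtain a regret term of order $T^{(d+1)/(d+2)}$. They assume that the constraints do not depend on the context and that the best policy in hindsight is Lipschitz. This is a strong restriction, since a Lipschitz map from a connected set to a finite action set is constant. Without it, a player must predict what the others will do in a context she has never seen, and that depends on where their constraints bind.

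This leads to our question. *If every player knows her own constraints, can the players learn an equilibrium without violating them? If not, how much violation is needed?* We show that in general they cannot, and that the information gain determines the trade-off with regret.

**Related work.** Sessa et al. (2020) introduced contextual games, with regret bounds for finite context sets and for Lipschitz policies. Capitaine et al. (2025) study players who predict the context. Optimistic equilibrium computation handles large state spaces when it is based on one common model (Xie et al., 2020), and Xiang et al. (2026) likewise solve a single estimated contextual matrix game. Our players share neither models nor measurements.

Without contexts, learning to predict opponents is a classical subject (Jordan, 1991; Kalai and Lehrer, 1993; Foster and Young, 2003). Hart and Mansour (2010) bound the speed of uncoupled dynamics through communication complexity. Our lower bound also counts bits, but charges them to regret rather than to time. Ma and Scarlett (2026) prove a general information-gain lower bound for single-agent kernel bandits. Their bound is caused by measurement noise, whereas ours holds without noise.

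We borrow several techniques. Treating each short list of corrections as an expert goes back to Ben-David et al. (2009) and appears in the repair sequences of Jin (2026). Our Gaussian process (GP) sketch combines prediction by centroids (see Gilad-Bachrach et al., 2004) with a small-ball estimate in the spirit of Kuelbs and Li (1993). The lower bounds use a copying gadget of the kind introduced by Daskalakis et al. (2009), and the encoding of decryption by quadratic inequalities of Klivans and Sherstov (2009).

**Contributions.** We propose c.z.SketchGP, an uncoupled algorithm for arbitrary context spaces and context-dependent constraints. For $N$ players with $M$ constraints each, we prove the following.

- With noisy feedback, self-play has regret $\tilde O(\gamma(T)\sqrt T+N(M+1)\gamma(T))$ against all feasible policies, and violation $\tilde O(\gamma(T)\sqrt T)$. Here regret is evaluated at the mixed actions, because no algorithm can control its realized version.
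- If players know their own functions and rewards are public, then for every $S$ the regret is $\tilde O(NM\gamma(S))$ and the violation is $O(T/\sqrt S)$.
- For every kernel, this trade-off is optimal up to logarithmic terms, already with three players and two actions.

The main new ingredient is a public forecast whose *total variation* errors sum to the description length of a player's behaviour. The usual entropy argument for Bayesian learning bounds only the squared errors. It would give $\sqrt{T\gamma(S)}$ in place of $\gamma(S)$.

## 2 Problem Setup

Player $i\in[N]$ has an action set $\mathcal A_i$ of size $K$, and $\mathcal A=\prod_i\mathcal A_i$. She has a reward $r_i:\mathcal A\times\mathcal Z\to[0,1]$ and constraints $g_{i,m}:\mathcal A_i\times\mathcal Z\to[-1,1]$ for $m\in[M]$. The context set $\mathcal Z$ is arbitrary.

**Assumption 1 (Feasibility).** The set $\mathcal A_i^f(z)=\{a:g_{i,m}(a,z)\le0\ \forall m\}$ is nonempty for all $i$ and $z$.

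In round $t$ a context $z^t$ is revealed, which may depend on the entire past. Each player chooses a mixed action $q_i^t$, and the actions $a_i^t\sim q_i^t$ are drawn independently. A function evaluated at a distribution denotes its expectation.

Maddux and Kamgarpour evaluate regret at the realized actions. When contexts do not repeat, no algorithm can control that quantity.

**Proposition 1.** *Let $N=K=2$ and $r_1=\mathbb 1\{a_1=a_2\}=1-r_2$, with no constraints and distinct contexts. For every sequence of play, the two realized regrets against the best policies in hindsight sum to $T$.*

*Proof.* A policy can respond separately to each round, so each player's best policy earns $T$. The players together earn $T$. ∎

We therefore evaluate regret at the mixed actions:
$$
\Delta_i^t=\max_{a\in\mathcal A_i^f(z^t)}r_i(a,q_{-i}^t,z^t)-r_i(q^t,z^t),\qquad R_i^T=\sum_{t=1}^T[\Delta_i^t]_+ .
$$
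This bounds the gain of every feasible policy $\pi:\mathcal Z\to\mathcal A_i$ against $q_{-i}^1,\dots,q_{-i}^T$. For an unconstrained player and distinct contexts, it equals the gain of the best policy. The cumulative violation and its mixed version are
$$
\mathcal V_{i,m}^T=\sum_t[g_{i,m}(a_i^t,z^t)]_+,\qquad \bar{\mathcal V}_{i,m}^T=\sum_t\mathbb E_{a\sim q_i^t}[g_{i,m}(a,z^t)]_+ .
$$
Our guarantees concern self-play. Some such restriction is necessary: in Proposition 1, an opponent who follows a secret random sequence of pure actions inflicts expected regret $T/2$.

### 2.1 Feedback model and regularity assumption

Write $f_{i,0}=r_i$ and $f_{i,m}=g_{i,m}$.

**Assumption 2 (Feedback).** Contexts and realized actions are public. Player $i$ privately observes each $f_{i,m}$ at the played point, with conditionally $1$-sub-Gaussian noise.

**Assumption 3 (Regularity).** Each $f_{i,m}$ has norm at most $B_{i,m}$ in the reproducing kernel Hilbert space (RKHS) of a kernel with $k_{i,m}(x,x)\le1$. The kernels, the norm bounds and $T$ are public.

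The maximum information gain of a kernel $k$ is
$$
\gamma(S)=\sup_{x_1,\dots,x_S}\tfrac12\log\det\big(I+[k(x_l,x_{l'})]_{l,l'}\big),
$$
where points may repeat. It is nondecreasing and subadditive in $S$. We write $\gamma_{i,m}$ for the information gain of $k_{i,m}$.

Fix $\delta\in(0,1)$ and let $\ell=\log(3N(M+1)/\delta)$. For each function, let $\mu^{t-1}$ and $\sigma^{t-1}$ be the GP posterior mean and standard deviation with unit noise. Set $\beta=B+\sqrt{2(\gamma(T)+\ell)}$. Let $\mathrm{LCB}^t$ and $\mathrm{UCB}^t$ be $\mu^{t-1}\mp\beta\sigma^{t-1}$, clipped to $[-1,1]$. Their difference is at most
$$
\omega^t=2\min\{1,\beta\sigma^{t-1}\}.
$$
The width $\omega^t$ is public, since it depends only on past contexts and actions. We measure the cost of learning one's own function by
$$
W_{i,m}=4\beta_{i,m}\sqrt{3T\gamma_{i,m}(T)}+4\ell .
$$

We also allow two special cases, which are announced in advance.

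- An *informed* player knows her own functions. For her, $\mathrm{LCB}=\mathrm{UCB}=f$ and $\omega=W=0$.
- A *public* function is known to everyone. For it we set in addition $B=\gamma=0$.

## 3 The c.z.SketchGP Algorithm

Each player keeps a coarse copy of her functions, called a sketch, and corrects it only when it is clearly wrong. Because she acts on the sketch, her behaviour is determined by a short list of corrections. The others never see this list, but they weigh its possible values by how well they explain her actions.

Fix a resolution $S\in\mathbb N$ and set
$$
\varepsilon_{i,m}=\frac{3B_{i,m}}{\sqrt S},\qquad n_i=\sum_{m=0}^M\lfloor5\gamma_{i,m}(S)\rfloor,\qquad \kappa=\frac1{2K(M+1)(T+1)} .
$$

**Sketches.** A public function is its own sketch. For any other function, let $G$ be a centred GP with covariance $\tau^2k$, where $\tau^2=B^2/\gamma(S)$. A *correction* is a pair $(\psi,s)$, where $\psi$ is a finitely supported distribution on the domain and $s=\pm1$. Start from the sure event $E_0$. A sequence of corrections defines the sketches
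$$
\hat f_j(x)=\mathbb E[G(x)\mid E_j],\qquad E_j=E_{j-1}\cap\big\{s_j\big(G(\psi_j)-\hat f_{j-1}(\psi_j)\big)\ge0\big\}. \tag{1}
$$
Every $E_j$ has positive probability, because a random variable lies weakly on either side of its mean with positive probability.

**Records.** In round $t$ the players compute a common forecast $p^t=(p_1^t,\dots,p_N^t)$ of their mixed actions. For $a\in\mathcal A_i$, the reward query $\psi^t_{0,a}$ is the law of $(a,a_{-i},z^t)$ under $a_{-i}\sim p^t_{-i}$. For $m\ge1$, the query $\psi^t_{m,a}$ is the point $(a,z^t)$.

A *record* of player $i$ is a chronological list of at most $n_i$ entries $(t,m,a,s)$, where $f_{i,m}$ is not public. Each entry stands for the correction $(\psi^t_{m,a},s)$. A record $h$ and the public history determine sketches $\hat r_h$ and $\hat g_{h,m}$. These define an optimistic feasible set and a set of best responses:
$$
F_h=\{a:\hat g_{h,m}(a,z^t)\le\omega^t_{i,m}(a,z^t)+\varepsilon_{i,m}\ \ \forall m\in[M]\},
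$$
$$
\mathrm{BR}_h(p_{-i})=\arg\max_{a\in F_h}\ (\hat r_h+\omega^t_{i,0})(a,p_{-i},z^t).
$$
If $F_h$ is empty, we replace it by $\mathcal A_i$. Record $h$ *accepts* $p$ if $p_i$ is supported on $\mathrm{BR}_h(p_{-i})$.

**Forecasts.** The forecast is chosen so that every refusal is informative.

**Lemma 1.** *For each player, fix a probability distribution on her records dated before round $t$. There are a profile $p$ and selections $b_h\in\mathrm{BR}_h(p_{-i})$ with the following property. For every $i$ and $b\in\mathcal A_i$, the records of player $i$ that do not accept $p$ and have $b_h=b$ have total probability at most $2/3$.*

All players choose $(p,(b_h))$ by the same rule. The conditions are semialgebraic, so this rule can be taken measurable. For a record with an entry dated $t$, let $b_h$ be its first best response to $p^t_{-i}$. The mixed action of a record is
$$
q_h=\begin{cases}p_i^t&\text{if $h$ accepts }p^t,\\ \text{the pure action }b_h&\text{otherwise.}\end{cases}
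$$

> **Algorithm 1: c.z.SketchGP for player $i$.**
>
> Start with the empty record. For each player $j$, put weight $w_j=1$ on the empty record. In each round $t$:
>
> 1. Observe $z^t$. Obtain $p^t$ from Lemma 1, applied to the normalized weights.
> 2. While your record has fewer than $n_i$ entries, look for a query $\psi=\psi^t_{m,a}$ at which your sketch is below $\mathrm{LCB}^t_{i,m}(\psi)-\varepsilon_{i,m}$ or above $\mathrm{UCB}^t_{i,m}(\psi)+\varepsilon_{i,m}$. Append $(t,m,a,+1)$ or $(t,m,a,-1)$, respectively. Stop when there is no such query.
> 3. Play $q_i^t=q_h$, where $h$ is your record.
> 4. Observe $a^t$ and update your confidence bounds. For every player $j$, every record $h$ of $j$ dated before $t$, and every record $h'$ that extends $h$ by $c\ge0$ entries dated $t$, give $h'$ the new weight $w_j(h)\,\kappa^c\,q_{h'}(a_j^t)$.

No rounds are set aside for communication. Every action is an optimistic best response to the forecast under the player's sketch.

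### 3.1 Arbitrary context spaces

**Theorem 1.** *Under Assumptions 1–3, suppose that all players follow c.z.SketchGP. With probability at least $1-\delta$, for all $i\in[N]$ and $m\in[M]$,*
$$
R_i^T\le2W_{i,0}+\frac{6B_{i,0}T}{\sqrt S}+\sum_{j\ne i}\Big(120\log\frac1\kappa\sum_{m'=0}^M\gamma_{j,m'}(S)+36\ell\Big),
$$
$$
\max\{\mathcal V_{i,m}^T,\bar{\mathcal V}_{i,m}^T\}\le2W_{i,m}+\frac{6B_{i,m}T}{\sqrt S}.
$$
*Moreover, an informed player satisfies $g_{i,m}(a_i^t,z^t)\le6B_{i,m}/\sqrt S$ in every round, almost surely.*

The proof is in Appendix A.1.

With $S=T$, the violation bound has the same order as that of Maddux and Kamgarpour, and so does the estimation term $W_{i,0}$. Their terms $\sqrt{|\mathcal Z|T}$ and $T^{(d+1)/(d+2)}$ give way to the other players' information gains. For squared exponential kernels, regret and violation are thus $\tilde O(\sqrt T)$ in every fixed dimension. The two results differ in scope. Theirs allows arbitrary opponents, while ours allows arbitrary policies, context spaces and context-dependent constraints.

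### 3.2 Game equilibria

A joint policy $\rho:\mathcal Z\to\Delta(\mathcal A)$ is an $\epsilon$-c.z.CCE if two conditions hold on average over $z^1,\dots,z^T$. Each expected violation is at most $\epsilon$, and no player gains more than $\epsilon$ by switching to a feasible policy (Maddux and Kamgarpour, 2024, Definition 1).

**Corollary 1.** *Let $\rho_z$ be the average of $\bigotimes_iq_i^t$ over the rounds with $z^t=z$. Then $\rho$ is an $\epsilon$-c.z.CCE with $\epsilon=\max_{i,m}\max\{R_i^T,\bar{\mathcal V}_{i,m}^T\}/T$.*

This follows from the identity $\sum_t\varphi(\rho_{z^t},z^t)=\sum_t\varphi(q^t,z^t)$, valid for every function $\varphi$. When contexts are distinct, each $\rho_{z^t}$ is a product distribution. The players then play an approximate constrained *Nash* equilibrium in most rounds.

## 4 Lower Bounds

### 4.1 Known constraints must be violated

Let $k$ be any kernel on a set $\mathcal X$ with $k(x,x)\le1$. A context is a point $x\in\mathcal X$ together with a time stamp, whose only role is to make contexts distinct. The family $\mathcal G_k$ has three players with actions in $\{0,1\}$ and the public rewards
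$$
r_1=0,\qquad r_2=\tfrac12+\big(a_2-\tfrac12\big)(a_3-a_1),\qquad r_3=\mathbb 1\{a_3\ne a_2\}.
$$
Only player 1 is constrained. Her constraint is $g(a_1,x)=(1-2a_1)f(x)$ with $\|f\|_k\le1$, and she knows $f$. The kernel of $g$ is $(1-2a_1)(1-2a_1')k(x,x')$, which has the same information gain as $k$.

We allow any strategies in which players 2 and 3 are not given $f$. In particular, the players may agree on a code beforehand.

**Theorem 2.** *Let $S\in\mathbb N$ and suppose that*
$$
n:=\min\Big\{T,\Big\lfloor\frac{\gamma(S)}{4+4\log(1+S)}\Big\rfloor\Big\}\ge1 .
$$
*There is a fixed sequence of contexts such that, for any strategies, some game in $\mathcal G_k$ has*
$$
\mathbb E\,\mathcal V_{1,1}^T\ge\frac T{16\sqrt S}\qquad\text{or}\qquad\mathbb E\,[R_2^T+R_3^T]\ge\frac n{10\log(10T/n)} .
$$

Players 2 and 3 are unconstrained, so the second inequality concerns their regret against the best policy in hindsight. Theorems 1 and 2 together settle the trade-off.

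**Corollary 2.** *There are absolute constants $c,C>0$ such that the following holds for every kernel $k$, in the worst case over $\mathcal G_k$ and over contexts.*

*(a) Let $0<V\le T/16$ and $S=\lceil(T/V)^2\rceil$. The least value $R^*(V)$ of $\max_i\mathbb ER_i^T$ attainable with expected violation at most $V$ satisfies*
$$
\frac{c\min\{T,\gamma(S)\}}{\log^2(2ST)}-1\ \le\ R^*(V)\ \le\ C\big(\min\{T,\gamma(S)\}+1\big)\log(2T).
$$

*(b) Let $\Gamma_T=\inf_S\{T/\sqrt S+\gamma(S)\}$, and suppose that $\Gamma_T\ge C\log(2T)$. The minimax value of the larger of expected regret and expected violation lies between $c\,\Gamma_T/\log^2(2T)$ and $C\,\Gamma_T\log(2T)$.*

The proofs are in Appendix A.2. Three cases illustrate the result.

- **Zero violation.** If the RKHS is infinite-dimensional, then $\gamma(S)/\log S\to\infty$, so $n=T$ for large $S$. Zero violation therefore forces $\mathbb E[R_2^T+R_3^T]\ge T/24$. For the squared exponential kernel, $\gamma(S)=O(\log^{d+1}S)$ (Srinivas et al., 2010). A total violation of $T^{-10}$ then suffices for regret $O(\log^{d+2}T)$.
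- **Matérn kernels on $[0,1]^d$.** Here $\gamma(S)=\tilde\Theta(S^{d/(2\nu+d)})$ (see Vakili et al., 2021). Up to logarithms, $R^*(V)$ is $\min\{T,(T/V)^{2d/(2\nu+d)}\}$ and $\Gamma_T$ is $T^{2d/(2\nu+3d)}$.
- **Arbitrary kernels.** Since $\gamma(S)\le S/2$, we always have $\Gamma_T=O(T^{2/3})$. The linear kernel on an infinite-dimensional ball attains this order.

### 4.2 Computation

Algorithm 1 enumerates records and solves a fixed-point problem, so it is not efficient. Under standard assumptions, no efficient algorithm can replace it.

The first obstacle comes from Corollary 1. Suppose that polynomial-time dynamics had regret $\mathrm{poly}(K)\,T^{1-c}$. Running them on a fixed bimatrix game and keeping the best $q^t$ would give a Nash equilibrium to inverse-polynomial accuracy. That problem is PPAD-hard (Chen et al., 2009).

Private constraints create a second obstacle, even when equilibria are trivial to compute.

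**Proposition 2.** *Assume that the cryptosystem of Regev (2009), with security parameter $\lambda$, is semantically secure. There is a distribution over two-player, two-action games with public rewards, i.i.d. contexts and $\mathrm{poly}(\lambda)$ quadratic constraints known to player 1, such that:*

*(a) c.z.SketchGP has zero violation and expected regret at most $\mathrm{poly}(\lambda)\log(2T)$;*

*(b) if player 1 never violates a constraint and player 2 runs in polynomial time, then $\mathbb ER_2^T\ge(\frac12-o(1))T$ for every $T=\mathrm{poly}(\lambda)$.*

## 5 Conclusion and further discussion

When contexts do not repeat, a player's constraints are costly even if she knows them, because the others must learn to predict her. Small violations make her behaviour simpler to describe, and the information gain measures how much simpler. We determined the resulting trade-off for every kernel, and obtained equilibrium learning on arbitrary context spaces.

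We do not claim that the logarithmic factors, the dependence on $N$ and $M$, or the estimation terms $W_{i,m}$ are optimal. Theorem 2 uses the independence of the players' draws. The trade-off in the presence of a correlating device remains open.

## A Appendix

We use the following published results.

**(F1)** For each function, with probability at least $1-e^{-\ell}$, we have $|f-\mu^{t-1}|\le\beta\sigma^{t-1}$ everywhere and for all $t\le T$ (Abbasi-Yadkori, 2012; see also Chowdhury and Gopalan, 2017).

**(F2)** For any points $x_1,\dots,x_S$, the successive posterior variances satisfy $\sum_l\sigma^{l-1}(x_l)^2\le2\gamma(S)/\log2\le3\gamma(S)$ (Srinivas et al., 2010).

**(F3)** A real random variable with a log-concave density lies on each side of its mean with probability at least $1/e$ (Lovász and Vempala, 2007).

**(F4)** A centred Gaussian vector satisfies $\mathbb P(|X_j|\le\varepsilon\ \forall j)\ge\prod_j\mathbb P(|X_j|\le\varepsilon)$ (Šidák, 1967).

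**(F5)** Let $0\preceq P\preceq I$ be an $S\times S$ matrix and let $1\le n\le\operatorname{tr}P/4$. Then $P$ has an $n\times n$ principal submatrix with least eigenvalue at least $\operatorname{tr}P/(4S)$ (Spielman and Srivastava, 2012, with parameter $1/2$).

### A.1 Supplementary Material for Section 3

We first construct the forecast. We then show that a sketch needs few corrections, and that a player with a short record is well forecast. Optimism completes the proof of Theorem 1.

**Proof of Lemma 1.** For each player $i$, we define a correspondence $\Phi_i$ from $p_{-i}$ to mixed actions.

- Suppose that some record has probability at least $1/3$. Fix one such record $h_0$, and let $\Phi_i(p_{-i})$ be the set of distributions on $\mathrm{BR}_{h_0}(p_{-i})$.
- Otherwise, let $O_b$ be the set of $p_{-i}$ at which the records with $\mathrm{BR}_h(p_{-i})=\{b\}$ have probability greater than $2/3$. On $O_b$, let $\Phi_i$ contain only the pure action $b$. Outside $\bigcup_bO_b$, let $\Phi_i$ be the whole simplex.

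There are finitely many records, $F_h$ does not depend on $p$, and the objective in $\mathrm{BR}_h$ is continuous in $p_{-i}$. Hence the sets $O_b$ are open, and they are clearly disjoint. In both cases $\Phi_i$ has a closed graph and nonempty convex values. Kakutani's theorem gives $p$ with $p_i\in\Phi_i(p_{-i})$ for all $i$.

In the first case, and in the second case when $p_{-i}\in O_b$, records of total probability at least $1/3$ accept $p$. Any selections then work.

In the remaining case, start from arbitrary selections, and call the probability of $\{h:b_h=b\}$ the load of $b$. Suppose that some $b$ has load above $2/3$. One at a time, reassign the records that select $b$ but have another best response, until the load of $b$ is at most $2/3$. This is possible because $p_{-i}\notin O_b$. Each record has probability below $1/3$, so the load of $b$ stays above $1/3$. All other loads are therefore below $2/3$. ∎

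**Lemma 2.** *Let $\|f\|_k\le B$ and $\varepsilon=3B/\sqrt S$. Suppose that $n$ corrections in (1) all satisfy $s_j\big(f(\psi_j)-\hat f_{j-1}(\psi_j)\big)>\varepsilon$. Then $n\le5\gamma(S)$.*

*Proof.* Write $\gamma=\gamma(S)$. We may assume $B,\gamma>0$, since otherwise $f=0$ is public. We bound $\mathbb P(E_n)$ from both sides.

*Upper bound.* The variable $G(\psi_j)$ is nondegenerate, since otherwise $f(\psi_j)=\hat f_{j-1}(\psi_j)=0$. The event $E_{j-1}$ is a convex condition on finitely many Gaussian variables. Given this event, $G(\psi_j)$ therefore has a log-concave density, with mean $\hat f_{j-1}(\psi_j)$. By (F3), $\mathbb P(E_n)\le(1-1/e)^n$.

*Lower bound.* Let $X=(G(\psi_j))_{j\le n}$, with covariance $\Sigma$. Let $v=(f(\psi_j))_{j\le n}$ and $\mathcal C=[-\varepsilon,\varepsilon]^n$. By hypothesis, $\{X\in v+\mathcal C\}\subseteq E_n$. The vector $v$ lies in the range of $\Sigma$, and $v^\top\Sigma^+v\le B^2/\tau^2=\gamma$. Shifting the Gaussian density and using the symmetry of $\mathcal C$ gives
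$$
\mathbb P(X\in v+\mathcal C)=e^{-v^\top\Sigma^+v/2}\,\mathbb E\big[\mathbb 1_{\mathcal C}(X)\cosh(v^\top\Sigma^+X)\big]\ge e^{-\gamma/2}\,\mathbb P(X\in\mathcal C).
$$

Choose $x_1,\dots,x_S$ greedily, each with posterior variance at least $0.97$ times the current supremum. Posterior variances decrease as points are added. By (F2), the final variance is thus at most $2\gamma/(0.97\,S\log2)\le3\gamma/S$ everywhere.

Let $\mathbb Q$ have density $Z^{-1}\exp\big(-\sum_lG(x_l)^2/(2\tau^2)\big)$ with respect to $\mathbb P$. The normalizer is $Z=\det(I+[k(x_l,x_{l'})])^{-1/2}\ge e^{-\gamma}$. Hence $\mathbb P(X\in\mathcal C)\ge e^{-\gamma}\,\mathbb Q(X\in\mathcal C)$.

Under $\mathbb Q$, the process $G$ is centred Gaussian, and its covariance is $\tau^2$ times the posterior covariance. Each $G(x)$ therefore has variance at most $3B^2/S=\varepsilon^2/3$, and so does each average $X_j$. A standard normal variable lies in $[-\sqrt3,\sqrt3]$ with probability above $0.9$. By (F4), $\mathbb Q(X\in\mathcal C)\ge0.9^n$.

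Combining the bounds gives $e^{-3\gamma/2}\,0.9^n\le(1-1/e)^n$. Since $\log\frac{0.9}{1-1/e}>0.35$, we obtain $n\le5\gamma$. ∎

**Lemma 3.** *Let $d_i^t$ be the total variation distance between $q_i^t$ and $p_i^t$. For each $i$, with probability at least $1-e^{-\ell}$,*
$$
\sum_{t=1}^Td_i^t\le4n_i\log(1/\kappa)+6\ell .
$$

*Proof.* Drop the index $i$. Let $w^t$ be the weights at the start of round $t$, let $\bar w^t$ be their normalization, and put
$$
Y^t=\frac{\sum_hw^t(h)}{\prod_{u<t}q^u(a^u)} .
$$
Then $Y^1=1$. The player's actual record has weight at least $\kappa^n\prod_{u<t}q^u(a^u)$, so $Y^t\ge\kappa^n$ almost surely.

By step 4, $Y^{t+1}/Y^t=\nu(a^t)/q^t(a^t)$, where
$$
\nu=\sum_h\bar w^t(h)\,q_h+\nu' .
$$
The measure $\nu'$ collects the extensions by $c\ge1$ entries. Its mass is at most $\sum_{c\ge1}(2K(M+1)\kappa)^c=1/T$. Given everything that precedes the draw of $a^t$, the mean of $Y^{t+1}/Y^t$ is $\nu(\operatorname{supp}q^t)$. This is always at most $1+1/T$.

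Suppose that the player makes no correction in round $t$ and does not accept $p^t$. She then plays a pure action $b$, and $d^t=1-p^t(b)$. By Lemma 1, records of total weight at least $1/3$ either accept the forecast or select another action. Each of them gives $b$ probability at most $p^t(b)$. Hence
$$
\nu(b)\le1-d^t/3+1/T .
$$
If she accepts the forecast, then $d^t=0$.

Let $\tilde d^t=d^t$ in rounds without a correction, and $\tilde d^t=0$ otherwise. In every case, the conditional mean of $Y^{t+1}/Y^t$ is at most $\exp(-\tilde d^t/3+1/T)$. Since $\tilde d^t$ is determined before $a^t$ is drawn,
$$
\mathbb E\Big[Y^{T+1}\exp\Big(\tfrac13\sum_t\tilde d^t-1\Big)\Big]\le1 .
$$
By Markov's inequality, $\sum_t\tilde d^t\le3(n\log(1/\kappa)+1+\ell)$ with probability at least $1-e^{-\ell}$. Rounds with corrections add at most $n$. The claim follows because $\log(1/\kappa)\ge1$ and $\ell\ge1$. ∎

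**Proof of Theorem 1.** *Widths.* Fix a function that is being learned, and let $X^t\in[0,1]$ be half of its width at the played point. By (F2) and Cauchy–Schwarz, $\sum_tX^t\le\beta\sqrt{3T\gamma(T)}$.

Write $\mathbb E_t$ for the expectation over the draw of $a^t$. Since $\mathbb E_te^{-X^t}\le\exp(-\frac12\mathbb E_tX^t)$, Markov's inequality gives $\sum_t\mathbb E_tX^t\le2\sum_tX^t+2\ell$ with probability at least $1-e^{-\ell}$. On this event, both the realized and the expected widths sum to at most $W$.

Intersect these events with those of (F1) and Lemma 3. The total failure probability is at most $3N(M+1)e^{-\ell}=\delta$.

*Accuracy.* The confidence bounds are valid, so every correction in step 2 satisfies the hypothesis of Lemma 2. The limit $n_i$ therefore never prevents a correction. After step 2, every query of the round satisfies
$$
|\hat f(\psi)-f(\psi)|\le\omega^t(\psi)+\varepsilon . \tag{2}
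$$
For an informed player, this needs no probabilistic event.

*Violation.* Let $h$ be player $i$'s record. By (2), $\mathcal A_i^f(z^t)\subseteq F_h$, and every $a\in F_h$ satisfies
$$
g_{i,m}(a,z^t)\le2\omega^t_{i,m}(a,z^t)+2\varepsilon_{i,m}.
$$
The mixed action $q_i^t$ is supported on $\mathrm{BR}_h(p^t_{-i})\subseteq F_h$. This gives the per-round claim for informed players, and summing over $t$ gives the violation bounds.

*Regret.* Fix $a\in\mathcal A_i^f(z^t)$ and define
$$
\varphi(a_{-i})=r_i(a,a_{-i},z^t)-r_i(q_i^t,a_{-i},z^t)-2\omega^t_{i,0}(q_i^t,a_{-i},z^t)\in[-5,1].
$$
By (2), at each reward query the value of $\hat r_h+\omega^t_{i,0}$ lies between $r_i-\varepsilon_{i,0}$ and $r_i+2\omega^t_{i,0}+\varepsilon_{i,0}$. The mixed action $q_i^t$ maximizes this value over $F_h$, which contains $a$. Hence $\varphi(p^t_{-i})\le2\varepsilon_{i,0}$.

The product distributions $p^t_{-i}$ and $q^t_{-i}$ are within total variation $\sum_{j\ne i}d_j^t$. Therefore
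$$
[\Delta_i^t]_+\le2\omega^t_{i,0}(q^t,z^t)+2\varepsilon_{i,0}+6\sum_{j\ne i}d_j^t .
$$
Sum over $t$, and apply Lemma 3 with $n_j\le5\sum_m\gamma_{j,m}(S)$. ∎

### A.2 Supplementary Material for Section 4

We first find many contexts at which the constraint can take any pattern of signs. If player 1 is usually feasible, her actions reveal this pattern. We then show that all information she reveals is paid for in the regret of the others.

**Lemma 4.** *For $n$ as in Theorem 2, there are points $x_1,\dots,x_n$ with the following property. For every $s\in\{0,1\}^n$, some $f_s$ with $\|f_s\|_k\le1$ satisfies $f_s(x_j)=(2s_j-1)/\sqrt S$ for all $j$.*

*Proof.* Choose $S$ points whose Gram matrix $\mathbf K$ has $\log\det(I+\mathbf K)\ge\gamma(S)$. Let $P=\mathbf K(I+\mathbf K)^{-1}$. Every eigenvalue $u\in[0,S]$ of $\mathbf K$ satisfies
$$
\log(1+u)\le\frac u{1+u}\big(1+\log(1+S)\big).
$$
Summing over the eigenvalues gives $\operatorname{tr}P\ge4n$. By (F5) and $\mathbf K\succeq P$, some $n$ of the points have a Gram matrix $\mathbf K'\succeq(n/S)I$. The minimum-norm interpolant of $y\in\{\pm S^{-1/2}\}^n$ then has squared norm $y^\top(\mathbf K')^{-1}y\le1$. ∎

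**Proof of Theorem 2.** Present $x_1,\dots,x_n$ cyclically, draw $s$ uniformly, and let $f=f_s$. At $x_j$ the only feasible action is $s_j$, and the other action has violation $S^{-1/2}$. Identify $q_i^t$ with the probability of action 1. Suppose that $\mathbb E\mathcal V_{1,1}^T<T/(16\sqrt S)$ for every $s$.

*Step 1: low regret makes player 3 predict player 1.* Fix a round and put $y=q_3-q_1$. If $y\ge0$, then $\Delta_2=y(1-q_2)$ and $\Delta_3\ge q_3[2q_2-1]_+\ge y[2q_2-1]_+$. If $y<0$, then $\Delta_2=|y|q_2$ and $\Delta_3\ge(1-q_3)[1-2q_2]_+\ge|y|[1-2q_2]_+$. In both cases $\Delta_2+\Delta_3\ge|y|/2$. Hence
$$
D:=\sum_t\mathbb E|q_1^t-q_3^t|\le2\,\mathbb E[R_2^T+R_3^T].
$$

*Step 2: a predictable player reveals little.* Generate the actions as $a_i^t=\mathbb 1\{U_i^t\le q_i^t\}$, with fresh independent uniform variables $U_i^t$. Let $e^t$ indicate that $a_1^t\ne\mathbb 1\{U_1^t\le q_3^t\}$. Then $\sum_t\mathbb Ee^t=D$.

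Let $\Xi$ consist of all the $U_i^t$, together with the private randomness and measurement noise of players 2 and 3. It is independent of $s$. By induction on $t$, the sequence $\mathbf a$ of action profiles is a function of $\Xi$ and $e=(e^t)_t$. Writing $H_2$ for the binary entropy in nats, we obtain
$$
I(s;\mathbf a)\le H(e)\le T\,H_2(D/T)\le D\Big(1+\log\frac TD\Big)\le D\log\frac{10T}n+\frac n{10}.
$$
The last step uses $1+\log u\le u$ with $u=n/(10D)$. The final bound also holds when $D=0$.

*Step 3: a feasible player reveals much.* The expected number of infeasible plays is at most $T/16$, and there are at least $T/(2n)$ complete cycles. In some fixed cycle, player 1's actions therefore differ from $s$ in at most $n/8$ places in expectation. Fano's inequality for each coordinate and the concavity of $H_2$ give
$$
I(s;\mathbf a)\ge n\big(\log2-H_2(1/8)\big)\ge0.3\,n .
$$

Steps 2 and 3 give $D\ge n/(5\log(10T/n))$. By Step 1, the regret bound holds on average over $s$, and hence for some $s$. ∎

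**Proof of Corollary 2.** For the upper bounds, apply Theorem 1 with $\delta=1/(2T)$, and use $R_i^T\le T$ on the failure event. Player 1 is informed, so her violation bound holds almost surely. In (a), use resolution $36S$ and the inequality $\gamma(36S)\le36\gamma(S)$. In (b), use a resolution that attains $\Gamma_T$ within a factor of two.

For the lower bound in (a), apply Theorem 2 with $S'=\lceil(T/(16V))^2\rceil-1$ if $S'\ge1$. Then $V<T/(16\sqrt{S'})$. Also $S\le CS'$, so $\gamma(S')\ge\gamma(S)/C$ by subadditivity. If $S'=0$ or $n=0$, then $\gamma(S)=O(\log(2S))$, and the claimed bound is trivial for small $c$.

For the lower bound in (b), let $S$ be the least integer with $\gamma(S)\ge T/\sqrt S$. Then $S\ge2$ and $\gamma(S)\ge\Gamma_T/2$. Moreover,
$$
\gamma(S)\le2\gamma(S-1)\le3T/\sqrt S .
$$
Hence $T/\sqrt S\ge\Gamma_T/6$ and $S\le36T^2$. Both alternatives in Theorem 2 are therefore at least $c\,\Gamma_T/\log^2(2T)$. ∎

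**Proof of Proposition 2.** In Regev's public-key scheme, the secret key is $\theta\in\{0,\dots,Q-1\}^\lambda$ with $Q=\mathrm{poly}(\lambda)$. A ciphertext is a vector $z=(x,y)\in\{0,\dots,Q-1\}^{\lambda+1}$. It decrypts to a bit $\mathrm{dec}(v)$ that depends only on the integer $v=y-\langle x,\theta\rangle$. Decryption is correct except with negligible probability.

Draw a key pair, and let the contexts be independent encryptions of uniform bits. Set $r_1=0$ and $r_2=\mathbb 1\{a_2=a_1\}$. For each integer $j$ with $|j|\le\lambda Q^2$, give player 1 the constraint
$$
g_j(a,z)=\mathbb 1\{a\ne\mathrm{dec}(j)\}\,\frac{1-(v-j)^2}{L}.
$$
For each action, this is a quadratic polynomial in $z$. A suitable $L=\mathrm{poly}(\lambda)$ makes its norm at most one for a normalized quadratic kernel of rank $O(\lambda^2)$. The action $\mathrm{dec}(v)$ is feasible, and the other action violates $g_v$ by $1/L$.

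For (a), take $S=\lceil49L^2\rceil$. Theorem 1 keeps every constraint value below $1/L$, so no violation occurs. The regret bound follows with $\delta=1/(2T)$, because $M$ and $\gamma(S)$ are polynomial in $\lambda$.

For (b), player 1 must play $\mathrm{dec}(v)$ in every round. Thus $\mathbb ER_2^T$ is the expected number of rounds in which player 2 fails to guess this bit. An attacker with the public key picks a random round and simulates the earlier rounds by encrypting bits of its own choice. It then presents the challenge ciphertext as the next context and outputs player 2's action. The simulation has negligible error. By semantic security, player 2's average success probability is at most $\frac12+o(1)$. ∎
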